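# A Conditional Dichotomy over Weight Distributions for SHAP Scores of Sum Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which distributions of the column weights can we compute the importance of a weight to a ranking? Standke, Tziavelis, Gatterbauer and Kimelfeld showed that SHAP scores are #P-hard for ranking by a weighted sum, with binary numbers and finite weight distributions. This holds even when the effect is Kendall's tau or the position of a tuple. They left other distributions open.

We study the computation of these scores to $b$ bits, at a cost polynomial in $b$. The weights are independent, shifted and scaled copies of a fixed distribution $\mu$, and each reference weight lies within polynomially many scale units of its shift. For the two effects above, we classify all $\mu$ that have exponential tails and a density of bounded variation. Let $N(b)$ count the unit intervals on which the characteristic function of $\mu$ reaches $2^{-b}$ in absolute value. If $N$ is polynomially bounded, then the problem has polynomial-size circuits, and for Gaussian or logistic weights it is solvable in polynomial time. Otherwise it has no polynomial-size circuits, even for two tuples, assuming a non-uniform, almost-everywhere form of FPT ≠ W[1]. Smoothness of the density is neither necessary nor sufficient for the criterion. We also show that exponential weights make the expected effect tractable and the SHAP score #P-hard, so the known equivalence of these tasks does not extend to independent continuous distributions.

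## 1 Introduction

A common way to rank the records of a table is by a weighted sum of their attributes. To explain the outcome, one may ask how much each weight contributes to it. Standke et al. [14] answer this question with the SHAP score [13], following a framework of Grohe et al. [7]. The score depends on a *distribution* of alternative weights, and on an *effect function* that compares the resulting ranking with the original one.

For finite distributions, they obtain polynomial-time algorithms for summation under two effects, Kendall's tau and the position of a record. The algorithms require unary numbers, and with binary numbers the problems are #P-hard already for two records. Sampling applies to many other distributions, but its cost is polynomial in $1/\varepsilon$, hence exponential in the number of correct bits. They ask for an analysis of further distributions, including uniform ones over intervals. In this work, we determine how far a change of distribution can extend their algorithms for summation.

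**Studied distributions.** We fix a distribution $\mu$ with exponential tails and a density of bounded variation. This class contains all log-concave densities and all histograms. The input specifies a shift and a scale of $\mu$ for each column, and the reference weight is at most polynomially many scale units from the shift. Scores may now be irrational, so we ask for $b$ correct bits, with $b$ in unary.

**Contributions.** Our main result is a dichotomy for Kendall's tau and position (Theorem 3). We call $\mu$ *sparse* if its characteristic function reaches $2^{-b}$ in absolute value on only $b^{O(1)}$ unit intervals. For sparse $\mu$, the unary encoding of the table is unnecessary. The algorithm uses polynomial advice that describes $\mu$, and it needs none for Gaussian or logistic weights. For *every* other $\mu$ in the class, we exclude polynomial-size circuits, under a hypothesis on the circuit complexity of finding cliques.

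The difficulty in the lower bound is that we know nothing about the location of the significant frequencies of $\mu$, and their number may be only barely superpolynomial. We therefore cannot undo the noise and recover a knapsack instance. Instead, we use the frequencies themselves as a search space. A random affine map spreads them over all candidate cliques of a graph, and the SHAP oracle evaluates a nonnegative filter that suppresses the frequencies assigned to non-cliques.

We add three unconditional results. Densities with a kink at a rational point make both effects #P-hard (Theorem 9). Top-$k$ membership, maximum displacement and Hamming distance are #P-hard for every $\mu$ in the class (Theorem 10). Finally, exponential weights separate SHAP scores from expectations (Theorem 11). The equivalence of these two tasks, due to Van den Broeck et al. [15], underlies the analysis in [14].

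*Table 1. Computing $b$ bits of a SHAP score for summation, with binary numbers and $\mu$ in the class above.*

| Distribution $\mu$ | Kendall's tau, position | Top-$k$, max. displacement, Hamming |
|---|---|---|
| Gaussian, logistic | polynomial time | #P-hard |
| every sparse $\mu$ | polynomial-size circuits | #P-hard |
| every non-sparse $\mu$ | no polynomial-size circuits, under Hypothesis 2 | #P-hard |
| uniform, exponential, Laplace | #P-hard | #P-hard |

**Related work.** Hardness for uniform weights is essentially the result of Dyer and Frieze [5] on the volume of a cube cut by a halfspace. Li and Shi [10] approximate the distribution function of an independent sum in time polynomial in $1/\varepsilon$. Kawamura et al. [9] relate the Gevrey smoothness of a function to the bit complexity of operators such as maximization and integration. Van den Broeck et al. [15] show that SHAP scores can be hard for simple *dependent* distributions.

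Our algorithm combines classical Fourier inversion [1, 3] with generating functions over coalitions. The closest algorithm we know is that of Lyu and Peng [12], who expand a nearest-neighbor utility into exponentials and obtain Shapley values with logarithmic dependence on the error. Our Lemma 6 adapts the interpolation technique of [11, 14]. We are not aware of an earlier classification of continuous distributions for SHAP scores.

**Organization.** Sections 2 and 3 give the definitions and state the dichotomy. Section 4 presents the algorithm, and Section 5 the lower bounds. Section 6 compares SHAP scores with expectations, and Section 7 concludes. Two proofs appear in the Appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\chi(x)=\exp(2\pi\mathrm{i}x)$. The distance from $x$ to the nearest integer is $\|x\|$. Input numbers are rationals in binary unless stated otherwise, and #P-hardness refers to polynomial-time Turing reductions.

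**Rankings and effects.** Let $\mathbf M\in\mathbb Q^{n\times m}$ have rows $\mathbf t_1,\dots,\mathbf t_n$. A weight vector $\mathbf u$ ranks the rows by increasing $\mathbf t_i\cdot\mathbf u$, with ties broken by index. Let $\pi(i)$ be the position of row $i$ under $\mathbf u$, and $\pi_0(i)$ its position under a reference vector $\mathbf w$. We use the following effects from [14].

- Kendall's tau $e_{\mathsf k\tau}$ counts the pairs of rows that $\pi$ and $\pi_0$ order differently.
- The position effect $e_{\mathsf{pos}}$ of a given row $i$ is $\pi(i)-\pi_0(i)$.
- Top-$k$ membership of a given row $i$ is $\mathbb 1_{\pi(i)\le k}-\mathbb 1_{\pi_0(i)\le k}$.
- Maximum displacement is $\max_i|\pi(i)-\pi_0(i)|$.
- Hamming distance counts the rows $i$ with $\pi(i)\ne\pi_0(i)$.

**SHAP score.** Let $u_1,\dots,u_m$ be independent, and let $g$ be a function of $\mathbf u$. For $C\subseteq[m]$, let $\nu(C)$ be the expectation of $g$ when $u_j$ is replaced by $w_j$ for all $j\in C$. Then
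$$\mathrm{Shap}(j,g,\mathbf w)=\sum_{C\subseteq[m]\setminus\{j\}}\frac{|C|!\,(m-1-|C|)!}{m!}\big(\nu(C\cup\{j\})-\nu(C)\big).$$
This is the definition proposed in [14] for continuous distributions. The SHAP score for an effect $e$ is obtained with $g=-e$. The score is linear in $g$, it vanishes on constants, and the scores of all columns sum to $\nu([m])-\nu(\emptyset)$.

## 3 Framework and Computational Problems

**Distributions.** A distribution $\mu$ on $\mathbb R$ is *admissible* if it has a density $f$ of bounded variation and $\xi\sim\mu$ satisfies $\mathbb E\exp(\varepsilon_0|\xi|)<\infty$ for some $\varepsilon_0>0$. Let $\varphi(t)=\mathbb E\chi(t\xi)$. There is an integer $\Gamma\ge1$ such that, for all $t\neq 0$, $d\ge1$ and $x\ge1$,
$$f\le\Gamma,\qquad|\varphi(t)|\le\Gamma/|t|,\qquad|\varphi^{(d)}(t)|\le\Gamma^d\,d!,\qquad\mathbb P[|\xi|\ge\Gamma x]\le2^{-x}.\tag{1}$$
The first two bounds follow from bounded variation, and the last two from the exponential moment. Throughout, $\xi_1,\xi_2,\dots$ are independent samples from $\mu$, and constants may depend on $\mu$.

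**Definition 1.** A *window* is an interval $[v,v+1]$ with $v\in\mathbb Z$. It is *$b$-heavy* if it contains a point $t$ with $|\varphi(t)|\ge2^{-b}$. Let $N(b)$ be the number of $b$-heavy windows. The distribution $\mu$ is *sparse* if $N$ is bounded by a polynomial. It is *effectively sparse* if, moreover, a superset of the $b$-heavy windows can be listed in time polynomial in $b$, and $\varphi$ can be evaluated to $b$ bits at rational points in polynomial time.

By (1), every point with $|\varphi(t)|\ge2^{-b}$ has $|t|\le\Gamma2^b$. In particular, $N(b)$ is finite.

**Computing SHAP scores.** We study the following problem.

> **Problem:** $\mathsf{SHAP}_\mu\langle e\rangle$
>
> **Fixed:** An admissible distribution $\mu$ and an effect $e$
>
> **Input:** A matrix $\mathbf M$, a reference vector $\mathbf w$, shifts $c_j$ and scales $\sigma_j>0$, a column (and a row, if $e$ needs one), and unary integers $b,R$ with $|w_j-c_j|\le R\sigma_j$ for all $j$
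>
> **Goal:** Compute the SHAP score of the column within $2^{-b}$, where $u_j=c_j+\sigma_j\xi_j$

The bound $R$ keeps the distribution relevant. Without it, exponentially small scales would let every $\mu$ imitate a point mass far from the reference weight.

For the lower bounds, fix any interval $J=[w_0-\rho,w_0+\rho]$, where $w_0$ and $0<\rho\le1$ are rational. An instance is *plain* if $c_j=0$, $\sigma_j=1$ and $w_j\in J$ for all $j$. Thus the weights of a plain instance are independent samples from $\mu$ itself.

**The dichotomy.** We use the assumption FPT ≠ W[1] (see [4]), strengthened to hold against circuits and at all large input sizes.

**Hypothesis 2.** For every $c$ there is a $K$ such that, for all sufficiently large $V$, no Boolean circuit of size $V^c$ decides whether a $V$-vertex graph has a $K$-clique.

We work with circuits because $\mu$ need not be computable. We assume hardness at all large sizes because $N(b)$ may be large only along a thin sequence of values of $b$.

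**Theorem 3.** *Let $\mu$ be admissible and $e\in\{e_{\mathsf k\tau},e_{\mathsf{pos}}\}$.*

1. *If $\mu$ is sparse, then $\mathsf{SHAP}_\mu\langle e\rangle$ has polynomial-size circuits. If $\mu$ is effectively sparse, then the problem is solvable in polynomial time.*
2. *If $\mu$ is not sparse and Hypothesis 2 holds, then $\mathsf{SHAP}_\mu\langle e\rangle$ has no polynomial-size circuits, even on plain instances with two rows.*

**Example 4.** The Gaussian distribution has $\varphi(t)=\exp(-2\pi^2t^2)$, and the logistic distribution has $\varphi(t)=2\pi^2t/\sinh(2\pi^2t)$. Both are effectively sparse.

A sparse distribution need not be smooth. Consider the admissible density proportional to
$$\exp(-x^2/2)\Big(1+\sum_{l\ge1}8^{-l}\cos(2\pi4^lx)\Big).$$
The derivative of the second factor is a Weierstrass function, so the density is nowhere twice differentiable [8]. The function $\varphi$ is a sum of Gaussian peaks of equal width, located at $0$ and at $\pm4^l$, where the latter have height $O(8^{-l})$. Every $b$-heavy window lies within $O(\sqrt b)$ of one of $O(b)$ peaks. Hence $N(b)=O(b^{3/2})$.

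Conversely, a smooth distribution need not be sparse. Let $\mu$ be the law of $\sum_{l\ge0}2^{-l}E_l$, where the $E_l$ are independent standard exponentials. It is admissible, and as $|t|\to\infty$,
$$|\varphi(t)|=\prod_{l\ge0}\big(1+4\pi^2t^24^{-l}\big)^{-1/2}=2^{-\Theta(\log^2|t|)}.$$
The density is therefore infinitely differentiable, but $N(b)=2^{\Theta(\sqrt b)}$.

## 4 Algorithms for Sparse Distributions

In this section, we prove the first part of Theorem 3.

### 4.1 From Rankings to Slices

For $\mathbf a\in\mathbb Q^m$, let $g_{\mathbf a}(\mathbf u)=\mathbb 1_{\mathbf a\cdot\mathbf u\le0}$. For $i<i'$, row $i$ precedes row $i'$ exactly when $g_{\mathbf t_i-\mathbf t_{i'}}(\mathbf u)=1$. As in [14], both effects are therefore signed sums of at most $n^2$ such functions, plus a constant. The signs are computable from the input, so it suffices to treat a single $g_{\mathbf a}$.

We group the coalitions by the number of columns that remain random. Define the *slices*
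$$Z_k(\mathbf a,\mathbf z,\theta)=\sum_{D\subseteq[m],\ |D|=k}\mathbb P\Big[\sum_{j\in D}a_j(\xi_j-z_j)\le\theta\Big].$$
Put $z_j=(w_j-c_j)/\sigma_j$, $a'_j=a_j\sigma_j$ and $\theta=-\mathbf a\cdot\mathbf w$. If exactly the columns of $D$ are random, then $\mathbf a\cdot\mathbf u=\sum_{j\in D}a'_j(\xi_j-z_j)-\theta$. Write $Z_k=Z_k(\mathbf a',\mathbf z,\theta)$, and let $Z_k^-$ be this slice with column $j$ deleted and $\theta$ unchanged. Then
$$\mathrm{Shap}(j,g_{\mathbf a},\mathbf w)=\sum_{k=0}^{m-1}\frac{k!\,(m-1-k)!}{m!}\big(Z_k^--(Z_{k+1}-Z_{k+1}^-)\big).$$
Hence, the next lemma proves the first part of Theorem 3.

### 4.2 Computing the Slices

**Lemma 5.** *Let $\mu$ be admissible and sparse. Given $\mathbf a,\mathbf z,\theta,k$ and unary $b,R$ with all $|z_j|\le R$, the slice $Z_k(\mathbf a,\mathbf z,\theta)$ can be computed within $2^{-b}$ in polynomial time with polynomial advice. No advice is needed if $\mu$ is effectively sparse.*

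*Proof.* Let $B$ be a large constant multiple of the input length. Recall that this length is at least $b+m+R$.

*Evaluating $\varphi$.* The advice lists the $B$-heavy windows and divides each into $\Gamma$ equal pieces. For each piece, it stores the Taylor polynomial of $\varphi$ of degree $B$ at the midpoint, with $O(B)$-bit coefficients. By (1), this gives $\varphi$ within $2^{-B}$ on the piece. Outside the listed windows, $0$ is an approximation of the same quality. If $\mu$ is effectively sparse, we use the algorithms of Definition 1 instead, and discard listed windows that miss $[-\Gamma2^B,\Gamma2^B]$.

*Separating the scales.* Sort the columns so that $|a_1|\ge\dots\ge|a_m|$. The case $k=0$ is immediate. For $k\geq1$, we sum separately over the sets $D$ with $\min D=\ell$, for each $\ell\in[m]$. If $a_\ell=0$, each such set contributes $\mathbb 1_{\theta\ge0}$. Otherwise, divide $\mathbf a$ and $\theta$ by $|a_\ell|$. Now $|a_\ell|=1$, and $|a_j|\le1$ for all $j\in D$.

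Let $X_D=\sum_{j\in D}a_j(\xi_j-z_j)$ and $T=m(R+\Gamma B)$. By (1), we have $|X_D|<T$ except with probability $m2^{-B}$. If $|\theta|\ge T$, each set contributes $\mathbb 1_{\theta>0}$ up to this error. So assume that $|\theta|<T$.

*Fourier expansion.* Let $s$ be the function of period $4T$ that equals $1$ on $(-2T,0]$ and $0$ on $(0,2T]$. Then $\mathbb P[X_D\le\theta]$ is within $m2^{-B}$ of $\mathbb E\,s(X_D-\theta)$. The Fourier series of $s$ converges almost everywhere with uniformly bounded partial sums, and $X_D$ has a density. Thus
$$\mathbb E\,s(X_D-\theta)=\frac12+\sum_{v\in\mathbb Z\text{ odd}}\frac{\mathrm i}{\pi v}\,\chi(-\theta t_v)\prod_{j\in D}\psi_j(t_v),\tag{2}$$
where $t_v=v/(4T)$ and $\psi_j(t)=\varphi(a_jt)\chi(-a_jz_jt)$.

Since $|a_\ell|=1$, the product in (2) has modulus at most $|\varphi(t_v)|$. If $t_v$ lies outside the listed windows, then
$$|\varphi(t_v)|\le\min\{2^{-B},\,4\Gamma T/|v|\}\le2^{-B/2}\,(4\Gamma T/|v|)^{1/2}.$$
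Dropping all such $v$ changes (2) by $O(\sqrt T\,2^{-B/2})$. At most $4T+1$ indices remain per listed window, so polynomially many remain in total. For each of them, the sum of the products over all $D$ with $|D|=k$ and $\min D=\ell$ is the coefficient of $y^{k-1}$ in
$$\psi_\ell(t_v)\prod_{j>\ell}\big(1+y\,\psi_j(t_v)\big).$$
We obtain it by multiplying out this polynomial.

*Precision.* We use approximations within $O(2^{-B})$ of $1/\pi$, of $\chi(-\theta t_v)$ and of each $\psi_j(t_v)$, and then calculate exactly. The remaining indices satisfy $\sum1/|v|=O(B+\log T)$, so this adds an error of $O(m(B+\log T)2^{-B})$ per set $D$. There are at most $2^m$ sets, and $T=O(B^2)$. The total error is at most $2^{m-B/2}B^{O(1)}$, which is below $2^{-b}$. ∎

## 5 Intractable Cases

In Sections 5.1 and 5.2, $\mu$ is admissible, $e\in\{e_{\mathsf k\tau},e_{\mathsf{pos}}\}$, and *the oracle* solves $\mathsf{SHAP}_\mu\langle e\rangle$ on plain instances with two rows. On the matrix with rows $\mathbf a$ and $\mathbf 0$, the function $-e$ equals $\pm g_{\mathbf a}$ plus a constant, with a sign that is computable from the input. Hence the oracle provides the SHAP scores of $g_{\mathbf a}$.

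### 5.1 From SHAP Scores to Integrals

We first recover differences of slices.

**Lemma 6.** *Given $\mathbf a\in\{-1,1\}^m$, rational $\mathbf z\in J^m$, rationals $\theta,\theta'$ and unary $b$, all differences $Y_k=Z_k(\mathbf a,\mathbf z,\theta)-Z_k(\mathbf a,\mathbf z,\theta')$ can be computed within $2^{-b}$ in polynomial time with the oracle.*

*Proof.* Let $H$ be a large integer. For each $\ell\in\{2,\dots,m+2\}$, extend $\mathbf a$ to a vector $\hat{\mathbf a}$ by $\ell$ new entries $H,\dots,H,-(\ell-1)H$. The old columns get the reference weights $\mathbf z$. The first new column, denoted $*$, gets $w_0-(\theta+\mathbf a\cdot\mathbf z)/H$, and the other new columns get $w_0$. Then $\hat{\mathbf a}\cdot\mathbf w=-\theta$, and the instance is plain if $H$ is large enough. Build a second instance in the same way from $\theta'$.

The two instances differ only in the reference weight of $*$. We compare the utilities of a coalition for $g_{\hat{\mathbf a}}$ in the two instances.

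- If the coalition does not contain $*$, the utilities agree.
- If it contains $*$ but misses another new column, then $\hat{\mathbf a}\cdot\mathbf u$ has density at most $\Gamma/H$. The utilities differ by at most $\Gamma|\theta-\theta'|/H$.
- If it contains all new columns and misses the set $D$ of old columns, the difference is the term of $D$ in $Y_{|D|}$.

The Shapley coefficients sum to $1$. Up to an error of $\Gamma|\theta-\theta'|/H$, the two scores of $*$ therefore differ by
$$\sum_{k=0}^m\frac{(m-k+\ell-1)!\,k!}{(m+\ell)!}\,Y_k=\int_0^1p^{\ell-1}G(p)\,dp,\qquad G(p)=\sum_{k=0}^mY_k\,p^{m-k}(1-p)^k.$$
These $m+1$ linear forms in $Y_0,\dots,Y_m$ are independent. Indeed, if all of them vanish, then $\int_0^1p\,G(p)^2\,dp=0$, so $G=0$ and all $Y_k$ are zero. The coefficient matrix has polynomial bit length, and hence so does its inverse. It suffices to take $\log H$ and the precision of the oracle polynomially large, and to solve the system. ∎

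An *exponential sum* is a function $P(t)=\sum_y\gamma_y\,\chi(ty)$, given as a list of terms with rational $y\in[-\rho,\rho]$. Values of $y$ may repeat. The next lemma is our main tool.

**Lemma 7.** *There is a constant $c_0$ such that the following holds for every fixed even $k\ge4$. Let $P_1,\dots,P_k$ be exponential sums of total encoding length $s$. Suppose that the real and imaginary parts of their coefficients are integers of at most $\lambda\le s$ bits. Then*
$$\int_{\mathbb R}|\varphi(t)|^k\prod_{i=1}^kP_i(t)\,dt\tag{3}$$
*can be computed within $1$ in time $O(\lambda^ks^{c_0})$ with the oracle. Only the hidden constant depends on $k$.*

*Proof.* By binary expansion, each $P_i$ is a combination of at most $4\lambda$ exponential sums whose coefficients all equal $1$. The multipliers are $\pm2^d$ and $\pm\mathrm i2^d$ with $d<\lambda$. Expanding the product leaves at most $(4\lambda)^k$ integrals of the form (3), where now $P_i(t)=\sum_{y\in S_i}\chi(ty)$ for lists $S_1,\dots,S_k$. Each integral is needed to $O(ks)$ bits.

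Create a group of columns for each $i\in[k]$, with one column for each $y\in S_i$. This column has $(a,z)=(1,w_0-y)$ if $i\le k/2$, and $(a,z)=(-1,w_0+y)$ otherwise. In both cases,
$$a(\xi-z)=a(\xi-w_0)+y.$$
For $I\subseteq[k]$, let $Z_k^I(\theta)$ be the $k$th slice of the columns in the groups of $I$. By inclusion–exclusion, the alternating sum of these slices retains exactly the sets $D$ that meet every group. Since $|D|=k$, such a set has one column from each group. Therefore
$$\sum_{I\subseteq[k]}(-1)^{k-|I|}Z_k^I(\theta)=\sum_{y_1\in S_1,\dots,y_k\in S_k}\mathbb P[X+y_1+\dots+y_k\le\theta],\tag{4}$$
where $X=\xi_1+\dots+\xi_{k/2}-\xi_{k/2+1}-\dots-\xi_k$.

The characteristic function of $X$ is $|\varphi|^k$, so $X$ has the density $h(x)=\int|\varphi(t)|^k\chi(-tx)\,dt$. This density is Lipschitz, because $\int|t|\,|\varphi(t)|^k\,dt<\infty$ by (1). Subtract (4) at $\theta=0$ from (4) at $\theta=\varepsilon$, and divide by $\varepsilon$. Up to an error of $O(\varepsilon s^k)$, the result is
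$$\sum_{y_1,\dots,y_k}h(-y_1-\dots-y_k)=\int|\varphi(t)|^k\prod_{i=1}^k\sum_{y\in S_i}\chi(ty)\,dt.$$
A suitable $\varepsilon$ has $O(ks)$ bits. So each integral requires $2^k$ applications of Lemma 6 to inputs of length $O(ks)$. ∎

### 5.2 Non-Sparse Distributions

Every large, well-separated set of frequencies can serve as a search space.

**Lemma 8.** *Fix $K\ge1$. Let $V\ge2$, $A>0$ and $0<\Delta\le1/2$. Let $\Lambda\subseteq\mathbb R$ be a finite set of at least $(2\Delta)^{-K}$ points at pairwise distance at least $1/A$. Then there is a list of $O(\log V)$ pairs $(\boldsymbol\alpha,\boldsymbol\beta)\in[0,A]^K\times[0,1]^K$ such that, for every $\mathbf y\in[V]^K$, some listed pair and some $t\in\Lambda$ satisfy*
$$\|t\alpha_i+\beta_i-y_i/V\|\le\Delta\quad\text{for all }i\in[K].\tag{5}$$

*Proof.* Fix $\mathbf y$, choose the pair uniformly at random, and let $W$ count the points $t\in\Lambda$ that satisfy (5). For each $t$, the vector $t\boldsymbol\alpha+\boldsymbol\beta\bmod1$ is uniform and independent of $\boldsymbol\alpha$. So $t$ satisfies (5) with probability $p=(2\Delta)^K$, and $\mathbb EW\ge1$.

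Let $t'\in\Lambda$ differ from $t$, and condition on $t\boldsymbol\alpha+\boldsymbol\beta\bmod1$. The increments $(t'-t)\alpha_i$ are independent and uniform on intervals of length at least $1$. Modulo $1$, each has density at most $2$. Hence $t$ and $t'$ both satisfy (5) with probability at most $2^Kp^2$. It follows that
$$\mathbb EW^2\le\mathbb EW+2^K(\mathbb EW)^2,\qquad\mathbb P[W>0]\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\frac1{1+2^K}.$$
Now choose $O(\log V)$ pairs independently, and apply a union bound over the $V^K$ vectors $\mathbf y$. ∎

*Proof of the second part of Theorem 3.* Suppose that $\mu$ is not sparse and that the oracle has polynomial-size circuits. Fix $K\ge3$ and put $k=K(K-1)$, which is even. For infinitely many $V$, we construct circuits of size $O(V^c)$ for $K$-clique, where $c$ does not depend on $K$. We may take $c\ge3$, so this contradicts Hypothesis 2 for the exponent $c+1$.

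*Parameters.* For a large integer $b$, let
$$V=b^{2k},\qquad L=b^2V^2,\qquad\Delta=\frac1{20bV},\qquad A=\frac\rho{2L}.$$
The quantity $(\lceil1/A\rceil+1)(2\Delta)^{-K}$ is polynomially bounded in $b$. As $\mu$ is not sparse, $N(b)$ exceeds it for infinitely many $b$. We consider only these values of $b$.

In each $b$-heavy window, choose a point $t$ with $|\varphi(t)|\ge2^{-b}$. Classify the windows by their left endpoints modulo $\lceil1/A\rceil+1$, and let $\Lambda$ consist of the points chosen in a largest class. Then Lemma 8 applies to $\Lambda$. Since $|t|\le\Gamma2^b$ on $\Lambda$, we can round the listed pairs down to $O(b)$-bit dyadic rationals so that (5) holds with $2\Delta$ in place of $\Delta$. The list does not depend on the graph, and we build it into the circuit.

*A filter for cliques.* Let
$$\kappa(x)=\cos^{2L}(\pi x)=4^{-L}\sum_{v=-L}^L\binom{2L}{L+v}\chi(vx).$$
The inequalities $1-\pi^2L\|x\|^2\le\kappa(x)\le\exp(-\pi^2L\|x\|^2)$ give
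$$\kappa(x)\ge\tfrac34\ \text{ if }\|x\|\le3\Delta,\qquad\kappa(x)\le2^{-b^2}\ \text{ if }\|x\|\ge\tfrac1{2V}.\tag{6}$$
Given a simple graph on $[V]$, let $E$ be its set of ordered pairs of adjacent vertices. Define
$$Q(x,x')=\sum_{(y,y')\in E}\kappa(x-y/V)\,\kappa(x'-y'/V),\qquad\Psi(\mathbf x)=\prod_{\substack{i,j\in[K]\\ i\ne j}}Q(x_i,x_j).$$
Note that $0\le Q\le V^2$, and that $\Psi$ has $k$ factors. For each listed pair, consider
$$I(\boldsymbol\alpha,\boldsymbol\beta)=\int_{\mathbb R}|\varphi(t)|^k\,\Psi(t\boldsymbol\alpha+\boldsymbol\beta)\,dt.$$

*Graphs without a $K$-clique.* Take any $\mathbf x\in\mathbb R^K$, and for each $i$ choose $y_i\in[V]$ that minimizes $\|x_i-y_i/V\|$. Then $\|x_i-y/V\|\ge1/(2V)$ for every $y\ne y_i$ in $[V]$. Since there is no clique, some $i\ne j$ have $(y_i,y_j)\notin E$. By (6), every term of $Q(x_i,x_j)$ is at most $2^{-b^2}$. Thus $\Psi\le V^{2k}2^{-b^2}$ everywhere, and every listed pair satisfies
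$$I(\boldsymbol\alpha,\boldsymbol\beta)=O(V^{2k}2^{-b^2}).\tag{7}$$

*Graphs with a $K$-clique.* Let $\mathbf y$ list the vertices of a clique. Take a listed pair and a point $t^*\in\Lambda$ that satisfy (5) with $2\Delta$. Suppose that $|t-t^*|\le2^{-b-1}/\Gamma$. Then $|\varphi(t)|\ge2^{-b-1}$ by (1). For large $b$, we also have $\|t\alpha_i+\beta_i-y_i/V\|\le3\Delta$ for all $i$. By (6), each factor of $\Psi(t\boldsymbol\alpha+\boldsymbol\beta)$ is then at least $1/2$. The integrand is nonnegative on the whole line, so for large $b$,
$$I(\boldsymbol\alpha,\boldsymbol\beta)\ge\frac{2^{-b}}{\Gamma}\cdot2^{-(b+1)k}\cdot2^{-k}\ge2^{-(k+2)b}.\tag{8}$$

*Evaluating the integrals.* Each factor $Q(t\alpha_i+\beta_i,\,t\alpha_j+\beta_j)$ is an exponential sum in $t$ with $(2L+1)^2$ terms. Its frequencies are the numbers $v\alpha_i+v'\alpha_j$ with $|v|,|v'|\le L$, and they lie in $[-\rho,\rho]$. Its coefficients have modulus at most $V^2$. We approximate their real and imaginary parts within $2^{-b^2}$ by multiples of $2^{-b^2}$. This changes $I$ by $O(L^2V^{2k}2^{-b^2})$.

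After we multiply each factor by $2^{b^2}$, Lemma 7 applies with $\lambda\le2b^2$. Scaling back, we obtain $I$ within $O(L^2V^{2k}2^{-b^2})$. For large $b$, both this error and the bound (7) are negligible compared with (8). The computed values therefore decide whether the graph has a $K$-clique.

*Size.* Since $b\le V$, the exponential sums have total length $s=O(L^2b^2)=O(V^{10})$. They can be computed in time polynomial in $V$, with an exponent independent of $K$. By the choice of $V$, we have $\lambda^k=O(V)$. So each of the $O(\log V)$ integrals takes time $O(V^{1+10c_0})$ with the oracle. Converting the computation to a circuit, and substituting the circuits for the oracle, gives size $O(V^c)$ with $c$ independent of $K$. ∎

### 5.3 Densities with a Kink

For many familiar distributions, Hypothesis 2 is unnecessary. We say that $f$ has a *rational kink* if, for some $d\ge1$, its $d$th distributional derivative is $\omega+f_1$, where $\omega$ is a nonzero finite linear combination of point masses at rational points and $f_1$ is bounded and integrable. Examples are the exponential and Laplace densities, histograms with rational breakpoints, and the Gaussian density truncated to an interval with rational endpoints.

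**Theorem 9.** *Let $\mu$ be admissible with a rational kink, and let $e\in\{e_{\mathsf k\tau},e_{\mathsf{pos}}\}$. Then $\mathsf{SHAP}_\mu\langle e\rangle$ is #P-hard, even on plain instances with two rows.*

The proof, given in Appendix A, isolates the kink by a finite difference of high order.

### 5.4 Other Effect Functions

For the three remaining effects of Section 2, no admissible distribution helps.

**Theorem 10.** *Let $\mu$ be admissible, and let $e$ be maximum displacement, Hamming distance, or top-$k$ membership for a fixed $k\ge1$. Then $\mathsf{SHAP}_\mu\langle e\rangle$ is #P-hard, even on plain instances with matrix entries in $\{-1,0,1\}$.*

The proof, given in Appendix B, combines the gadgets of [14] with the hardness of counting linear extensions [2].

## 6 SHAP Scores versus Expectation

For finite independent distributions, SHAP scores and expectations reduce to each other [15]. The reduction to expectations mixes each marginal with a point mass at the reference value. A continuous family is not closed under this operation, and the equivalence can indeed fail, unless FP = #P.

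**Theorem 11.** *Let the weights be independent standard exponentials, and let $e\in\{e_{\mathsf k\tau},e_{\mathsf{pos}}\}$. Given $\mathbf M$ and $\mathbf w$ in binary, the expected effect is computable exactly in polynomial time. Computing a SHAP score within $2^{-b}$, for unary $b$, is #P-hard.*

*Proof.* The exponential density satisfies $f'=\delta_0-f$, where $\delta_0$ is the point mass at $0$. So hardness follows from Theorem 9.

For the expectation, it suffices to compute $\mathbb P[\mathbf a\cdot\mathbf u\le0]$ for an integer vector $\mathbf a$. We use a classical recursion for sections of a simplex [16]. Let $p_1,\dots,p_r$ be the positive entries of $\mathbf a$, and $-q_1,\dots,-q_s$ the negative ones. Consider two processes that run through consecutive exponential phases, with means $p_1,\dots,p_r$ and $q_1,\dots,q_s$, respectively. Let $W(i,j)$ be the probability that the first process finishes no later than the second, when they start in phases $i$ and $j$. By memorylessness,
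$$W(i,j)=\frac{q_j\,W(i+1,j)+p_i\,W(i,j+1)}{p_i+q_j},$$
with $W(r+1,j)=1$ for all $j$, and $W(i,s+1)=0$ for $i\le r$. The answer is $W(1,1)$. All denominators divide $\prod_{i,j}(p_i+q_j)$, so the numbers have polynomial length. ∎

## 7 Conclusions

We studied which continuous distributions remove the unary restriction from the algorithms of Standke et al. for summation. Among admissible distributions, and under Hypothesis 2, polynomial-size circuits for Kendall's tau and position exist exactly for the sparse ones. Gaussian weights are tractable, while truncating them to any fixed interval with rational endpoints makes the problem #P-hard.

Several questions remain. Our two-row reductions encode the instance in the reference weights, so they do not classify the variant in which $w_j=c_j$ for all $j$. We also leave open distributions with heavy tails, dependent weights, and an analogous classification for ranking by minimum or maximum.

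## Appendix A: Proof of Theorem 9

Given positive integers $s_1,\dots,s_m$ and $S$ in binary, it is #P-hard to count the sets $D\subseteq[m]$ with $s(D):=\sum_{j\in D}s_j=S$ (see, e.g., [6]). It suffices to compute, for each $k\in[m]$, the number $n_k$ of such sets of size $k$.

Let $d$, $\omega$ and $f_1$ be as in the definition of a rational kink. Let $x_*$ be the rightmost atom of $\omega$, and $\omega_*\ne0$ its mass. Fix a rational $\gamma>0$ such that every other atom is at distance at least $\gamma$ from $x_*$. Let $F$ be the distribution function of $\xi_1+\dots+\xi_k$, and put $q=dk+1$. In the sense of distributions,
$$F^{(q)}=(\omega+f_1)^{*k}=\omega^{*k}+f_2,\qquad\sup|f_2|\le2^{O(k)},$$
since every term of $f_2$ has the bounded function $f_1$ as a convolution factor. The measure $\omega^{*k}$ has mass $\omega_*^k$ at $kx_*$, and its other atoms are at distance at least $\gamma$ from that point.

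Let $U$ be the density of a sum of $q$ independent uniform variables on $[-1/2,1/2]$. It is continuous, vanishes outside $[-q/2,q/2]$, and is largest at $0$. Hence $U(0)\ge1/q$. For $h>0$ and a function $G$, define
$$\mathcal DG(x)=h^{1-q}\sum_{i=0}^q(-1)^i\binom qi\,G\big(x+(q/2-i)h\big).$$
A central difference of step $h$ is the convolution of the derivative with the indicator of $[-h/2,h/2]$. Applying this $q$ times gives
$$\mathcal DF(x)=\sum_y\omega^{*k}(\{y\})\,U\big((x-y)/h\big)\ \pm\ h\,2^{O(k)}.\tag{9}$$

Set
$$\eta=\frac{\min\{\gamma/2,\rho\}}{S+s_1+\dots+s_m},\qquad a_j=1,\qquad z_j=w_0+\eta s_j,\qquad\theta_0=k(x_*-w_0)-\eta S.$$
Then $\mathbf z\in J^m$, and the function $Z(\theta)=Z_k(\mathbf a,\mathbf z,\theta)$ satisfies
$$\mathcal DZ(\theta_0)=\sum_{|D|=k}\mathcal DF(x_D),\qquad x_D=kx_*+\eta\,(s(D)-S).$$
Every $x_D$ is within $\gamma/2$ of $kx_*$, and so is at distance at least $\eta$ from all other atoms of $\omega^{*k}$. If $s(D)\ne S$, it is also at distance at least $\eta$ from $kx_*$. For $h<\eta/q$, equation (9) therefore gives
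$$\mathcal DZ(\theta_0)=n_k\,\omega_*^k\,U(0)\ \pm\ h\,2^{O(m)}.$$
The coefficients of $\mathcal D$ sum to zero, so the left side is a combination of differences of slices. Lemma 6 computes it within $h$, in time polynomial in the input length and $\log(1/h)$.

The same computation on the instance with $k$ items of size $1$ and target $k$ approximates $\omega_*^kU(0)$, whose modulus is at least $2^{-O(m)}$. For a sufficiently small $h$ of polynomial bit length, the quotient of the two results is within $1/3$ of $n_k$. ∎

## Appendix B: Proof of Theorem 10

Counting the linear extensions of a partial order $\prec$ on $[m]$ is #P-hard [2]. Assume that the order has $\ell\ge1$ comparable pairs. For each pair $i\prec j$, create a *constraint row* with entry $1$ in column $j$, entry $-1$ in column $i$, and zeros elsewhere. Its score is $u_j-u_i$, which is almost surely nonzero.

The weights are independent, identically distributed and continuous. So the probability $p$ that all constraint rows have positive scores equals the number of linear extensions divided by $m!$. It suffices to compute $p$ to $O(m\log m)$ bits.

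Choose $\mathbf w\in J^m$ strictly increasing along one linear extension. Under $\mathbf w$, all constraint rows have positive scores. Each effect vanishes at $\mathbf w$, so the SHAP scores of the $m$ columns sum to the expected effect. It remains to recover $p$ from expected effects.

*Top-$k$ membership.* Place $k$ zero rows before the constraint rows. The last zero row stays in the top $k$ exactly when no constraint row has a negative score. Its expected effect is $p-1$.

*Maximum displacement and Hamming distance.* As in [14], we compare two matrices. For $r\in\{1,2\}$, let $\mathbf M_r$ consist of $\ell+r$ zero rows followed by the constraint rows. Fix $\mathbf u$, and let $s\le\ell$ be the number of constraint rows with negative scores.

- A constraint row with a positive score moves by less than $\ell$ positions, and its displacement does not depend on $r$.
- Each zero row moves by $s$ positions.
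- Each constraint row with a negative score moves, and it moves exactly one position farther in $\mathbf M_2$ than in $\mathbf M_1$. If $s\ge1$, the row that reaches the first position moves by at least $\ell+r$.

If $s=0$, each effect is thus the same on both matrices. If $s\ge1$, the maximum displacement is attained by a row with a negative score, so it is larger by one on $\mathbf M_2$. The Hamming distance is also larger by one, because of the additional zero row. For both effects, the two expectations differ by $1-p$. ∎
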